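# The Safe Starting Distance of the Hu–Zhang Neural Network for Polynomial Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang proved convergence of their recurrent neural network when the primal state starts in the constraint set $X$. On a cubic problem that is convex on $X$ but not on the whole space, they also observed convergence from outside $X$. We show how far this observation extends. Let $X$ be closed and convex, with nonempty interior and minimal width $w$. Consider polynomial programs of degree at most $d$ that are convex on $X$ and have a KKT point. The network converges from every starting point within distance $w/(4d^2)$ of $X$, and hence from everywhere if $X$ is an orthant. For every unbounded $X$ of finite width and every $d\ge7$, we construct such a program on which a trajectory starting within distance $10^4w/d^2$ blows up in finite time. If $X$ is bounded or $d\le4$, all trajectories converge. An example in four variables shows that degree four cannot be replaced by five.

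**Keywords:** Recurrent neural network, Polynomial programming, Stability analysis, Finite-time blow-up, Markov inequality.

## 1 Introduction

We study the optimization problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&g(x)\le0,\ Ax=b,\ x\in X\end{array}\tag{1}$$

where $g=(g_1,\dots,g_m)^T$, $A\in\Re^{r\times n}$, $b\in\Re^r$, and $X\subseteq\Re^n$ is closed and convex with nonempty interior. The functions $f,g_j$ are twice continuously differentiable on $\Re^n$, but they are required to be convex only on $X$.

From the models of Xia [2] and Gao [3], Hu and Zhang [1] obtained the network

$$\frac{d}{dt}\begin{pmatrix}x\\y\\z\end{pmatrix}=-\lambda\begin{pmatrix}2(x-\tilde x)\\y-\tilde y\\2(A\tilde x-b)\end{pmatrix}\tag{2}$$

where $\lambda>0$, $\tilde y=(y+g(x))^+$ and $\tilde x=\mathcal P_X(x-\nabla f(x)-\nabla g(x)\tilde y+A^Tz)$; see also [4]. The convergence theorem in [1] concerns quadratic programs over a box and assumes $x(0)\in X$. The first example there, however, has $X=\Re^3_+$ and the constraint $x_1^3-6x_2-4x_3+3\le0$, whose left side is not convex for $x_1<0$. The simulations converged even when $x(0)\notin X$, and the authors concluded that their theorem could be improved.

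Several results on exterior starting points are available. Liang and Wang [5] showed that a box attracts the trajectories of the basic projection network, which is (2) with $m=r=0$. Liang [6] and Bolte [7] proved convergence of that network from arbitrary points for objectives that are convex on the whole space. Xia, Feng and Wang [8] allow arbitrary initial points for a different network, under a semidefiniteness condition on the Hessian of the Lagrangian. When convexity is lost outside $X$, attractivity does not settle the question, since the state may escape to infinity while it is still approaching $X$.

In this paper we determine, up to an absolute constant, how far from $X$ the network can be started on polynomial programs of any degree other than five and six. For those two degrees we give a lower bound and examples of failure. To our knowledge, neither the dependence on degree and width nor the threshold between degrees four and five was known, even for the basic projection network in the former case. We borrow the Lyapunov function of [1], which follows [3], and Wilhelmsen's polynomial inequality [9].

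The norm $\|\cdot\|$ is Euclidean, $\mathcal P_X$ is the projection onto $X$, and $\varepsilon(x)=\|x-\mathcal P_X(x)\|$. The columns of $\nabla g$ are the gradients $\nabla g_j$. We write $u=(x,y,z)$ and rescale time so that $\lambda=1/2$.

## 2 Formulation of the Results

The right side of (2) is locally Lipschitz, so each initial state has a unique maximal trajectory. The equilibrium set $\Omega^*$ is the set of Karush–Kuhn–Tucker (KKT) points of (1). We call (1) an *admissible problem of degree $d$* if $f,g_1,\dots,g_m$ are polynomials of degree at most $d$, convex on $X$, and $\Omega^*\ne\emptyset$.

The *safe starting distance* $\delta_d(X)$ is the supremum of all $\delta$ with the following property: on every admissible problem of degree $d$ over $X$, every trajectory of (2) with $\varepsilon(x(0))\le\delta$ exists for all $t\ge0$ and converges to a point of $\Omega^*$. No restriction is placed on $m$, $r$, $y(0)$ or $z(0)$.

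The *minimal width* of $X$ is

$$w(X)=\min_{\|\nu\|=1}\ \sup_{x,x'\in X}\nu^T(x-x')\in(0,\infty].$$

The minimum is attained by lower semicontinuity. For a box, $w(X)$ is the length of the shortest side.

**Theorem 1.** *Let $X$ be closed and convex with nonempty interior, and let $d\ge1$.*

1. *We always have $\delta_d(X)\ge w(X)/(4d^2)$.*
2. *If $X$ is bounded or $d\le4$, then $\delta_d(X)=\infty$.*
3. *If $X$ is unbounded and $d\ge7$, then $\delta_d(X)\le10^4\,w(X)/d^2$.*
4. *There is such a set $X\subset\Re^4$ with $\delta_5(X)<\infty$, and a box $X\subset\Re^2$ with $\delta_6(X)<\infty$.*

Parts 1 and 2 are proved in Section 3, and parts 3 and 4 in Section 4. Parts 1–3 give the following characterization.

**Corollary 1.** *The network converges from every initial state, on all admissible problems of all degrees over $X$, if and only if $X$ is bounded or $w(X)=\infty$. For a box, this means that either all of its sides are bounded or none is.*

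In particular, on the cubic example of [1] the network is globally asymptotically stable on all of $\Re^5$, as the simulations suggested.

## 3 Stability Analysis

For a reference point $x^*\in X$ and a function $h$, put

$$\begin{aligned}B_h(x)&=h(x)-h(x^*)-\nabla h(x^*)^T(x-x^*),\\R_h(x)&=h(x^*)-h(x)-\nabla h(x)^T(x^*-x).\end{aligned}$$

Both are nonnegative on $X$ if $h$ is convex on $X$. We first show that the network tolerates certain negative values of these functions outside $X$, and then estimate those values for polynomials. The vectors $B_g,R_g$ are defined componentwise. The first lemma is the usual attractivity estimate (cf. [5]).

**Lemma 1.** *As long as the trajectory exists, $\varepsilon(x(t))\le e^{-t}\varepsilon(x(0))$.*

*Proof.* We have $x(t)=e^{-t}x(0)+\int_0^te^{\tau-t}\tilde x(\tau)\,d\tau$. Replacing $x(0)$ in the first term by $\mathcal P_X(x(0))$ gives a point of $X$. ∎

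For $u^*\in\Omega^*$ let $\phi(u)=f(x)+\|\tilde y\|^2/2$ and

$$V(u)=\phi(u)-\phi(u^*)-(u-u^*)^T\nabla\phi(u^*)+\tfrac12\|u-u^*\|^2.$$

Also set

$$\Delta=\big(\|u-u^*\|^2+\|\tilde y-y^*\|^2\big)^{1/2},\qquad D=\|x-\tilde x\|^2+\tfrac12\|y-\tilde y\|^2.$$

The next lemma follows the computation in [1], retaining the terms whose sign depends on convexity.

**Lemma 2.** *At every $u\in\Re^{n+m+r}$,*

$$V\ge\tfrac12\Delta^2+B_f+(y^*)^TB_g,\tag{3}$$

$$\frac{dV}{dt}\le-D-B_f-R_f-(y^*)^TB_g-\tilde y^TR_g.\tag{4}$$

*Proof.* Since $(y^*)^Tg(x^*)=0$,

$$V=\tfrac12\|u-u^*\|^2+B_f+(y^*)^TB_g+\tfrac12\|\tilde y\|^2+\tfrac12\|y^*\|^2-(y^*)^T(y+g(x)).$$

Now (3) follows from $y^*\ge0$ and $y+g(x)\le\tilde y$.

Let $G=\nabla f(x)+\nabla g(x)\tilde y$, and let $G^*$ be its value at $u^*$. Then

$$\nabla V=\big(x-x^*+G-G^*,\ \ \tilde y+y-2y^*,\ \ z-z^*\big).$$

Substitution of (2) and $b=Ax^*$ yields

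$$\begin{aligned}\frac{dV}{dt}={}&-D-(x-x^*)^T(G-G^*)+(\tilde y-y^*)^T(\tilde y-y)\\&+(\tilde x-x^*)^T\big(\tilde x-x+G-G^*-A^T(z-z^*)\big).\end{aligned}$$

The last term is nonpositive, by the sum of the projection inequalities at $\tilde x$ and $x^*$. The projection inequalities at $\tilde y$ and $y^*$ similarly give

$$(\tilde y-y^*)^T(\tilde y-y)\le(\tilde y-y^*)^T(g(x)-g(x^*)).$$

Finally, direct expansion shows that

$$(x-x^*)^T(G-G^*)-(\tilde y-y^*)^T(g(x)-g(x^*))=B_f+R_f+(y^*)^TB_g+\tilde y^TR_g.$$

This proves (4). ∎

Let $0<\delta<\infty$. Call $h$ *$\delta$-regular* if for every $x^*\in X$ there is a constant $C$ such that, whenever $\varepsilon(x)\le\delta$,

$$B_h(x)\ge-C\varepsilon(x)(1+\|x\|),\qquad R_h(x)\ge-C\varepsilon(x)\big(1+\|x\|+B_h(x)^+\big).\tag{5}$$

**Lemma 3.** *Suppose that $\Omega^*\neq\emptyset$ and that $f,g_1,\dots,g_m$ are $\delta$-regular. Then every equilibrium is Lyapunov stable in $\Re^{n+m+r}$, and every trajectory with $\varepsilon(x(0))\le\delta$ exists for all $t\ge0$ and converges to a point of $\Omega^*$.*

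*Proof.* Fix $u^*\in\Omega^*$. The constants below do not depend on the trajectory. Let $\varepsilon_0=\varepsilon(x(0))$ and $\bar\varepsilon=\varepsilon_0e^{-t}$, so that $\varepsilon(x(t))\le\bar\varepsilon\le\delta$ by Lemma 1.

Each of $\|x\|,\|y\|,\|\tilde y\|$ is at most $C(1+\Delta)$. From (3) and (5),

$$V\ge\tfrac12\Delta^2+B_f^+-C\bar\varepsilon(1+\Delta)\ge\tfrac14\Delta^2+B_f^+-C_1\bar\varepsilon.$$

Thus $W=V+C_1\bar\varepsilon$ satisfies $W\ge\Delta^2/4+B_f^+$. Since $g(x)\le\tilde y-y$, we also have $B_{g_j}^+\le C(1+\Delta)$. Hence (4), (5) and $\tilde y,y^*\ge0$ imply

$$\frac{dW}{dt}\le-D+C_2\bar\varepsilon(1+W).\tag{6}$$

Gronwall's inequality gives $1+W(t)\le(1+W(0))e^{C_2\varepsilon_0}$. The trajectory is therefore bounded and exists for all $t\ge0$. The same bound proves stability, because $W(0)$ and $\varepsilon_0$ tend to zero as $u(0)\to u^*$.

The last term of (6) is integrable, so $W$ has a limit and $D$ is integrable. Being uniformly continuous in time, $D$ tends to zero. Thus $D=0$ on the set of limit points of the trajectory, which is nonempty, compact and invariant. Along an orbit in that set, $x=\tilde x$ is constant, and so is $dz/dt=b-Ax$. Compactness forces $Ax=b$. Every limit point is therefore an equilibrium.

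Repeat the argument with one of these limit points as $u^*$. The corresponding $W$ has a limit and tends to zero along a sequence of times. Hence $W\to0$ and $u(t)\to u^*$. ∎

Wilhelmsen's inequality [9] states that if $K\subset\Re^n$ is compact and convex with nonempty interior, and $P$ is a real polynomial of degree at most $d$, then

$$\max_K\|\nabla P\|\le\frac{4d^2}{w(K)}\max_K|P|.\tag{7}$$

We also use Markov's classical inequality $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$ in one variable. Convexity allows us to apply these bounds to an unbounded set.

**Lemma 4.** *Let $h$ be a polynomial of degree at most $d$, convex on $X$. Let $x^*\in X$ and $0<\omega<w(X)$. There is $C_0\ge0$ such that for all $x\in\Re^n$,*

$$B_h(x)\ge B_h(p)-E\,(B_h(p)+C_0),\qquad R_h(x)\ge-d^2E\,(B_h(p)+C_0),\tag{8}$$

*where $p=\mathcal P_X(x)$ and $E=\frac12\big(\exp(4d^2\varepsilon(x)/\omega)-1\big)$.*

*Proof.* The intersection $K_0$ of $X$ with a sufficiently large closed ball about $x^*$ has width at least $\omega$. Otherwise, a limit of minimizing directions for growing balls would show that $w(X)\le\omega$.

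Put $C_0=\max_{K_0}B_h$, $\Gamma=B_h(p)+C_0$ and $K=\operatorname{conv}(K_0\cup\{p\})\subseteq X$. Then $w(K)\ge\omega$, and convexity gives $0\le B_h\le\Gamma$ on $K$. For $x'\in K$,

$$R_h(x')=(x'-x^*)^T\nabla B_h(x')-B_h(x').$$

Markov's inequality for $B_h-\Gamma/2$ on the segment $[x^*,x']$ therefore gives $0\le R_h\le d^2\Gamma$ on $K$.

Now let $P$ have degree at most $d$, with $0\le P\le\Gamma$ on $K$. Apply (7) to $P-\Gamma/2$ and then to its successive derivatives in a fixed unit direction. For $k\ge1$, the $k$th derivative at $p$ has absolute value at most $(4d^2/\omega)^k\Gamma/2$. Taylor's formula yields $|P(x)-P(p)|\le E\Gamma$. Taking $P=B_h$ and $P=R_h/d^2$ proves (8). ∎

**Lemma 5.** *Let $h$ be a polynomial, convex on $X$. Suppose that for every $x^*\in X$ there are $\theta,C>0$ such that*

$$B_h(x)\ge\theta B_h(\mathcal P_X(x))-C(1+\|x\|)\quad\text{whenever }\varepsilon(x)\le\delta.\tag{9}$$

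*Then $h$ is $\delta$-regular.*

*Proof.* Fix any $\omega$ in Lemma 4. There is $L$ with $E\le L\varepsilon(x)$ for $\varepsilon(x)\le\delta$. If $L\varepsilon(x)\le1$, then (8) gives $B_h(x)\ge-LC_0\varepsilon(x)$. Otherwise (9) gives $B_h(x)\ge-CL\varepsilon(x)(1+\|x\|)$. This proves the first inequality in (5). For the second, insert

$$B_h(p)\le\big(B_h(x)^++C(1+\|x\|)\big)/\theta$$

into the bound for $R_h$ in (8). ∎

**Theorem 2.** *Consider an admissible problem of degree $d$, and let $0<\delta<\infty$. Assume that* (a) *$\delta\le w(X)/(4d^2)$, or* (b) *$X$ is bounded, or* (c) *$d\le4$. Then every equilibrium of* (2) *is Lyapunov stable, and every trajectory with $\varepsilon(x(0))\le\delta$ exists for all $t\ge0$ and converges to a KKT point.*

*Proof.* By Lemmas 3 and 5, it suffices to verify (9) for $h\in\{f,g_1,\dots,g_m\}$. Let $\varepsilon(x)\le\delta$ and $p=\mathcal P_X(x)$.

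(a) Since $\ln3>1$, we can choose $\omega<w(X)$ with $4d^2\delta/\omega<\ln3$. Then $E\le1-\theta$ for some $\theta>0$, and (8) implies (9).

(b) Both $x$ and $p$ range over compact sets, so (9) holds for large $C$.

(c) Put $v=p-x^*$ and $q=x-p$, so that $\|q\|\le\delta$. The matrix

$$H(\tau)=\nabla^2h(x^*+\tau v)=H_0+\tau H_1+\tau^2H_2$$

is positive semidefinite for $0\le\tau\le1$, because $X$ is the closure of its interior. Here $H_0$ is fixed and $H_1$ is linear in $v$. Thus $v^TH_0q$, $q^TH_0q$ and $q^TH_1q$ are $O(1+\|x\|)$. So are the third and fourth derivatives of $h$ at $p$. We have

$$B_h(p)=\int_0^1(1-\tau)\,v^TH(\tau)v\,d\tau,\qquad\nabla B_h(p)=\int_0^1H(\tau)v\,d\tau.$$

Taylor expansion at $p$ therefore gives

$$B_h(x)-B_h(p)=\tfrac12v^TH_1q+\tfrac13v^TH_2q+\tfrac12q^TH_2q+O(1+\|x\|).$$

The function $\mu(\tau)=6\tau-6/5$ satisfies

$$2\int_0^1(1-\tau)\tau\mu\,d\tau=\tfrac35,\qquad2\int_0^1(1-\tau)\tau^2\mu\,d\tau=\tfrac25,\qquad\int_0^1(1-\tau)\tau^2\mu^2\,d\tau=\tfrac35.$$

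Consequently,

$$\begin{aligned}0&\le\int_0^1(1-\tau)(v+\mu q)^TH(\tau)(v+\mu q)\,d\tau\\&=B_h(p)+\tfrac35v^TH_1q+\tfrac25v^TH_2q+\tfrac35q^TH_2q+O(1+\|x\|)\\&=B_h(p)+\tfrac65\big(B_h(x)-B_h(p)\big)+O(1+\|x\|).\end{aligned}$$

This is (9) with $\theta=1/6$. ∎

By Lemma 1, a trajectory that exists for all time eventually satisfies the distance bound in (a). Hence, on an admissible problem, blow-up in finite time is the only way in which the network can fail.

## 4 Divergent Examples

We begin with a construction for $m=r=0$. Let $\nu,v$ be orthogonal unit vectors such that $X+\tau v\subseteq X$ for all $\tau\ge0$ and $l=\inf_X\nu^Tx$ is finite. For $L>0$ put

$$s(x)=(\nu^Tx-l)/L,\qquad\zeta(x)=v^Tx.$$

Given a smooth function $c$ and an integer $k\ge3$, consider

$$f(x)=c(s)\,\zeta^k+\tfrac12\|x\|^2.\tag{10}$$

The $2\times2$ Hessian of $c(s)\zeta^k$ is positive semidefinite wherever $\zeta^k\ge0$ and

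$$c>0,\qquad(k-1)\,c\,c''\ge k\,(c')^2.\tag{11}$$

If these conditions hold on $X$, then $f$ is strongly convex there and the network has a unique equilibrium.

**Lemma 6.** *Suppose that $c(-\sigma)<0$ for some $\sigma>0$, and that $s(\tilde x)\le1$ whenever $s(x)$ is sufficiently close to $-\sigma$. Then some trajectory for* (10) *with $\varepsilon(x(0))\le L\sigma$ blows up in finite time.*

*Proof.* Choose $c_0>0$ and $0<\eta<\sigma/2$ such that $c(s)\le-c_0$ and $s(\tilde x)\le1$ whenever $s(x)\in J=[-\sigma,-\sigma+2\eta]$. Take $p\in X$ with $s(p)<\eta$, and start at

$$x(0)=p+Tv-L\sigma\nu,\qquad T>0.$$

Then $\varepsilon(x(0))\le L\sigma$ and $s(x(0))\in[-\sigma,-\sigma+\eta)$. While $s\in J$, we have $0<ds/dt=s(\tilde x)-s\le1+\sigma$. So, as long as the trajectory exists, $s$ stays in $J$ until time $t_0=\eta/(1+\sigma)$. This time does not depend on $T$.

Since $\tilde x+v\in X$, the projection inequality gives

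$$v^T\tilde x\ge v^T(x-\nabla f(x))=-kc(s)\zeta^{k-1}.$$

For large $T$ it follows that, up to time $t_0$,

$$\frac{d\zeta}{dt}\ge kc_0\zeta^{k-1}-\zeta\ge c_0\zeta^2.$$

Taking $T$ so large that $1/(c_0\zeta(x(0)))<t_0$ forces blow-up before $t_0$. ∎

It remains to find a polynomial that satisfies (11) on an interval and becomes negative very close to it. We modify the function $1/(s+a)$ by means of a Chebyshev polynomial.

**Lemma 7.** *For every integer $N\ge1$ there is a polynomial $c$ of degree $4N-1$ such that $c>0$ and $3cc''\ge4(c')^2$ on $[0,1]$, while $c(-100/N^2)<0$.*

*Proof.* Let $T_N$ be the Chebyshev polynomial of the first kind, and put

$$a=\frac{20}{N^2},\qquad S(s)=\frac{T_N(1-2s)}{T_N(1+2a)},\qquad q(s)=\frac{1-S(s)}{s+a}.$$

As $S(-a)=1$, the function $q$ is a polynomial of degree $N-1$. Since $T_N$ is convex on $[1,\infty)$, with $T_N(1)=1$ and $T_N'(1)=N^2$, we have $T_N(1+2a)\ge41$. Thus $|S|\le1/41$ on $[0,1]$. Define $c$ by

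$$c''(s)=2(s+a)q(s)^4,\qquad c(1)=\frac1{1+a},\qquad c'(1)=-\frac1{(1+a)^2}.$$

Let $\alpha=(40/41)^4$ and $\beta=(42/41)^4$. On $[0,1]$ the three quantities

$$\tfrac12(s+a)^3c''(s),\qquad-(s+a)^2c'(s),\qquad(s+a)c(s)$$

lie in $[\alpha,\beta]$. Indeed, the first equals $(1-S)^4$, and the other two bounds follow by integrating from $s$ to $1$. Since $(\beta/\alpha)^2=1.05^8<3/2$, we obtain $c>0$ and $3cc''\ge4(c')^2$.

The function $S$ is convex on $(-\infty,0]$, so $q$ is nonincreasing there. Hence $q_0=q(-a)\ge q(0)\ge40/(41a)$. Moreover, $0<q\le q_0$ on $[-a,0]$ and $q\ge q_0$ on $(-\infty,-a]$. In both ranges $c''(s)\le2q_0^4(s+a)$. Taylor's formula now gives

$$\begin{aligned}c(-5a)&=c(0)-5ac'(0)+\int_0^{5a}(5a-\tau)c''(-\tau)\,d\tau\\&\le\frac{6\beta}a+2q_0^4\int_0^{5a}(5a-\tau)(a-\tau)\,d\tau\\&=\frac{6\beta}a-\frac{50}3q_0^4a^3\ \le\ \frac1a\Big(6\beta-\frac{50}3\alpha\Big)<0.\end{aligned}$$

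Since $5a=100/N^2$, the lemma follows. ∎

**Theorem 3.** *Let $X$ be unbounded with $w(X)<\infty$, and let $d\ge7$. There is a polynomial $f$ of degree at most $d$, strongly convex on $X$, such that* (2) *with $m=r=0$ has a trajectory that starts within distance $10^4w(X)/d^2$ of $X$ and blows up in finite time.*

*Proof.* Let $\nu$ attain the minimal width and let $L=w(X)$, so that $0\le s\le1$ on $X$. An unbounded closed convex set has a unit recession direction $v$. It is orthogonal to $\nu$ because $s$ is bounded on $X$.

Put $N=\lfloor(d-3)/4\rfloor$, which is at least $d/10$ for $d\ge7$. Use (10) with $k=4$ and the polynomial of Lemma 7. Then $f$ has degree $4N+3\le d$ and is strongly convex on $X$ by (11). Lemma 6 applies with $\sigma=100/N^2\le10^4/d^2$. ∎

The next example shows that the polynomial assumption in Theorem 2 cannot be weakened to analyticity, even on an orthant.

*Example 1.* Let $X=\Re^2_+$ and $\delta>0$. In (10) take $s=3x_1/\delta$, $\zeta=x_2$, $k=4$ and

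$$c(s)=3+e^{-s}-\tfrac18e^{-2s}.$$

For $s\ge0$ we have $c\ge3$, $c''\ge e^{-s}/2$ and $|c'|\le e^{-s}$, so (11) holds. Also $c(-3)<0<c'(-3)$, and the second inequality gives $\tilde x_1=0$ for $s$ near $-3$. By Lemma 6, a trajectory starting within distance $\delta$ of $X$ blows up.

The remaining examples prove part 4 of Theorem 1. Both use

$$c(s)=1+s^2+2s^3.$$

On $[0,1/6]$ it satisfies $c\ge1$, $0\le c'\le1/2$ and $c''\ge2$. Furthermore, $c(-1)=0$ and $c'(-1)=4$.

*Example 2.* Let $X=[0,1/6]\times\Re_+$ and $f(x)=c(x_1)x_2^3+\|x\|^2/2$. Condition (11) holds with $k=3$, and $c(-2)<0$. Lemma 6 gives $\delta_6(X)\le2$.

In degree five, a term $c(s)\zeta^2$ gives only linear growth in the estimate of Lemma 6. We use instead an inequality constraint together with the projection onto a curved cone.

*Example 3.* Identify $\Re^4$ with the pairs $x=(s,M)$, where $M$ is a symmetric $2\times2$ matrix with the Frobenius norm. Let $X=\{(s,M):0\le s\le1/6,\ M\succeq0\}$ and consider

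$$\begin{array}{ll}\text{minimize}&\tfrac12\|x\|^2\\ \text{subject to}&g(x)=c(s)\|M\|^2+\tfrac32M_{11}M_{22}-M_{12}^2-1\le0,\quad x\in X.\end{array}\tag{12}$$

**Theorem 4.** *Problem* (12) *is admissible of degree five, and the network* (2) *for it has a trajectory that blows up in finite time.*

*Proof.* On $X$, the second derivative of $g$ in a direction $(\sigma,U)$ is

$$c''\sigma^2\|M\|^2+4c'\sigma\langle M,U\rangle+2c\|U\|^2+3U_{11}U_{22}-2U_{12}^2.$$

The last two terms sum to at least $-\frac32\|U\|^2$, so the whole expression is at least $2(|\sigma|\|M\|-\|U\|/2)^2$. Thus $g$ is convex on $X$. The pair $x=0$, $y=0$ is a KKT point, so the problem is admissible.

Here $\tilde x=\mathcal P_X(-\tilde y\nabla g)$. Near $s=-1$ we have $c'(s)>0$, and the network reads

$$\frac{ds}{dt}=-s,\qquad\frac{dM}{dt}=\tilde y\,(-\nabla_Mg)_+-M,\qquad\frac{dy}{dt}=\frac{\tilde y-y}2,\tag{13}$$

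where $(\cdot)_+$ replaces negative eigenvalues by zero. For $s$ slightly below $-1$, introduce $\rho>0$ and $\xi\in\Re^4$ by

$$c(s)=-\rho^2,\quad M_{11}=\frac{\xi_1}{\rho^3},\quad M_{12}=\frac{\xi_2}{\rho^2},\quad M_{22}=\frac{\xi_3}{\rho},\quad y=\frac{\xi_4}{\rho^4}.$$

We work near the point

$$\rho=0,\qquad\xi=(6\sqrt2,\ 3\sqrt{10},\ 10\sqrt2,\ 0).\tag{14}$$

Direct substitution gives $y+g=\eta/\rho^4$ and

$$-\nabla_Mg=\rho^{-3}Z,\qquad Z=\begin{pmatrix}\rho^2\alpha&\rho\beta\\\rho\beta&-\gamma\end{pmatrix},$$

where

$$\eta=\xi_4+\tfrac32\xi_1\xi_3-\xi_1^2-(1+2\rho^2)\xi_2^2-\rho^4(\xi_3^2+1),$$

$$\alpha=2\xi_1-\tfrac32\xi_3,\qquad\beta=(1+2\rho^2)\xi_2,\qquad\gamma=\tfrac32\xi_1-2\rho^4\xi_3.$$

At (14) these have the values $\eta=18$, $\alpha=-3\sqrt2$, $\beta=3\sqrt{10}$ and $\gamma=9\sqrt2$. In particular, $\tilde y=\eta/\rho^4$ nearby.

The vector $(1,\rho\theta)^T$ is an eigenvector of $Z$ with eigenvalue $\rho^2\mu$ provided that

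$$\mu=\alpha+\beta\theta,\qquad(\gamma+\rho^2\mu)\theta=\beta.$$

At (14) the solution is $\theta=\sqrt5/3$, $\mu=2\sqrt2$. Since $\gamma\ne0$, the implicit function theorem extends it smoothly to a neighborhood, in which $\mu>0$. The other eigenvalue of $Z$ is close to $-\gamma<0$. Therefore

$$\tilde y\,(-\nabla_Mg)_+=\frac{\Lambda}{\rho^5}\begin{pmatrix}1&\rho\theta\\\rho\theta&\rho^2\theta^2\end{pmatrix},\qquad\Lambda=\frac{\eta\mu}{1+\rho^2\theta^2}.$$

Let $\kappa=-sc'(s)/2$. It is a smooth function of $\rho^2$ and equals $2$ at $\rho=0$. In the time variable $\tau$ defined by $dt=\rho^2d\tau$, system (13) becomes

$$\begin{aligned}\frac{d\rho}{d\tau}&=-\kappa\rho,\\\frac{d\xi_i}{d\tau}&=\Lambda\theta^{\,i-1}-\big((4-i)\kappa+\rho^2\big)\xi_i,\qquad i=1,2,3,\\\frac{d\xi_4}{d\tau}&=-4\kappa\xi_4+\tfrac12\rho^2(\eta-\xi_4).\end{aligned}\tag{15}$$

This vector field is smooth in a full neighborhood of (14). That point is an equilibrium, because there

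$$(\Lambda,\ \Lambda\theta,\ \Lambda\theta^2)=(36\sqrt2,\ 12\sqrt{10},\ 20\sqrt2)=(6\xi_1,\ 4\xi_2,\ 2\xi_3).$$

We use the stable manifold theorem [10], which does not require hyperbolicity. An equilibrium of a smooth vector field lies on a local forward invariant manifold whose orbits converge to it. This manifold is tangent to the stable subspace of the linearization, that is, the sum of the generalized eigenspaces for eigenvalues with negative real part.

The coordinate functional $\rho$ is a left eigenvector of the linearization of (15), with eigenvalue $-2$. It vanishes on the center and unstable subspaces, and so cannot vanish on the stable subspace. The stable manifold therefore contains points with $\rho>0$ arbitrarily close to (14).

Along the orbit of such a point, $\rho$ stays positive and decays exponentially, while $\xi_1\to6\sqrt2$. This orbit corresponds to a solution of (13). Its elapsed time $\int_0^\infty\rho^2\,d\tau$ is finite, and $M_{11}=\xi_1/\rho^3\to\infty$. ∎

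## 5 Concluding Remarks

The convergence from outside the orthant observed in [1] holds for all admissible polynomial programs, but it can fail for analytic data. On an unbounded set of finite width $w$, the safe starting distance has order $w/d^2$ for $d\ge7$, with constants independent of the dimension. Four is the largest degree for which no condition on either the set or the starting point is needed.

Theorem 1 also holds for Gao's network [3], which coincides with (2) when $r=0$ and hence on all our examples. For $r>0$, that network is obtained from the case $r=0$ by appending $b-Ax$ to $g$ and projecting the multipliers onto $\Re^m_+\times\Re^r$. Lemmas 2 and 3 carry over, since $B_h=R_h=0$ for affine $h$.

We have not tried to optimize the constants $1/4$ and $10^4$. For $d=5$ and $d=6$ we have not classified the sets with $\delta_d(X)=\infty$. In particular, we do not know whether an admissible problem of degree five over a box can cause blow-up.

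## References

1. Hu, X., Zhang, B.: Another Simple Recurrent Neural Network for Quadratic and Linear Programming. In: Advances in Neural Networks – ISNN 2009. LNCS. Springer, Heidelberg (2009)
2. Xia, Y.: An Extended Projection Neural Network for Constrained Optimization. Neural Computation 16, 863–883 (2004)
3. Gao, X.: A Novel Neural Network for Nonlinear Convex Programming. IEEE Trans. Neural Netw. 15, 613–621 (2004)
4. Hu, X., Zhang, B.: An Alternative Recurrent Neural Network for Solving Variational Inequalities and Related Optimization Problems. IEEE Trans. Syst. Man, Cybern. B 39, 1640–1645 (2009)
5. Liang, X.B., Wang, J.: A Recurrent Neural Network for Nonlinear Optimization with a Continuously Differentiable Objective Function and Bound Constraints. IEEE Trans. Neural Netw. 11, 1251–1262 (2000)
6. Liang, X.B.: Qualitative Analysis of a Recurrent Neural Network for Nonlinear Continuously Differentiable Convex Minimization over a Nonempty Closed Convex Subset. IEEE Trans. Neural Netw. 12 (2001)
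7. Bolte, J.: Continuous Gradient Projection Method in Hilbert Spaces. J. Optim. Theory Appl. 119, 235–259 (2003)
8. Xia, Y., Feng, G., Wang, J.: A Novel Recurrent Neural Network for Solving Nonlinear Optimization Problems with Inequality Constraints. IEEE Trans. Neural Netw. 19, 1340–1353 (2008)
9. Wilhelmsen, D.R.: A Markov Inequality in Several Dimensions. J. Approx. Theory 11, 216–220 (1974)
10. Kelley, A.: The Stable, Center-Stable, Center, Center-Unstable, Unstable Manifolds. J. Differential Equations 3, 546–570 (1967)
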